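# Search for Smart Evaders with Periodic Sweeps: Bounded Detours Make the Exact Critical Velocity Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line sensor of length $2r$ sweeps periodically around a disk of radius $R_0$ that contains smart evaders of speed at most $V_T$. The critical velocity of the sweep is the speed below which some evader gets away. Francos and Bruckstein showed that one traversal does not determine the critical velocity of the circular sweep, and derived it from one and a quarter traversals. We establish the limit of this kind of analysis. There is an absolute constant $C$ such that, whenever $R_0\ge Cr$, a circular sweep at speed $V=2\pi R_0V_T/r+CV_T$, with a specially timed detour of length at most $Cr$ in each traversal, makes the evaders simulate a universal computer. For such protocols it is undecidable whether the critical velocity equals $V$ or is smaller. The number of traversals needed to determine it can be infinite, and when finite it has no computable bound. For polygonal detours of growing size, a finite-horizon version is PSPACE-hard. The obstruction concerns exact values: for every periodic protocol whose sensor at some stage outruns the evaders, $N$ periods determine the critical velocity up to relative error $O(N^{-1/2})$.

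## I. Introduction

A searcher who follows a preprogrammed route against smart evaders needs a guarantee that covers every evader path and all future times. Such guarantees are usually obtained by identifying a worst evader and following it for a short while. The problem goes back to the patrols studied by Koopman [1]. McGee and Hedrick [2] and Hew [3] gave guaranteed patterns for disk-shaped sensors.

Francos and Bruckstein [4] considered a line sensor of length $2r$ whose center runs along the boundary of a disk of radius $R_0$. One traversal suggests that the speed $2\pi R_0V_T/r$ confines evaders of speed $V_T$. They showed that it does not, because an evader that starts at the sensor's initial point $P$ can round the outer tip early in the second traversal. They obtained the critical velocity by following this evader for an additional quarter of a traversal, and worked with the slightly larger speed $2\pi R_0V_T/r+V_T$. Their later papers treat swarms, pincer movements and spirals [5]–[7], again finding the critical velocity from the first sweep or little more. For corridors, Boergens [8] recently showed that periodic polygonal patrols approach the optimal width, and determined the size of triangulated certificates for one optimal width. These works leave open how long one must watch a general periodic protocol to know its critical velocity.

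Hardness results are known in related settings. Moving at bounded speed among obstacles is PSPACE-hard in three dimensions with rotating obstacles [9], and NP-hard in the plane with many translating polygons [10]. Ray tracing among mirrors in three dimensions is undecidable [11]. Our setting has a single obstacle, which is a rigid segment in the plane. Moreover, an evader obeys no law of reflection and may take any path. We know of no earlier undecidability result for this setting.

We show that the finite analysis of [4] cannot be extended even to circular sweeps with bounded detours. For $R_0/r$ above an absolute constant, our protocols follow the circle of [4], except near $P$, at a speed that exceeds the speed used there by $O(V_T)$. They confine every evader that does not start at $P$. The timing of the detours forces an evader that starts at $P$ to carry out a computation in its horizontal coordinate. It is then undecidable whether the protocol can be slowed down at all without losing confinement. In a second family the critical velocity is known, but the number of traversals that reveals it is either infinite or longer than the computation.

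The construction borrows several ideas. Realizing a monotone map with two reflectors related by a Legendre transform comes from geometrical optics [12], [13]. Here the timing of the sensor plays the part of the reflectors, and the speed limit enforces the reflection. The computations are Conway's FRACTRAN programs [14]. Keeping a copy of an integer in the fractional part of a real number is an idea of Kurganskyy, Potapov and Sancho-Caparrini [15]. Sensitivity of long computations to arbitrarily small noise was used by Asarin and Bouajjani [16].

Section II defines the model and bounds the number of traversals needed for approximation. Section III introduces the geometric tools. Section IV builds the protocol, and Section V analyzes it. Section VI proves the undecidability and hardness results.

## II. A Universal Bound on the Number of Traversals

Evaders start anywhere in the closed disk $\mathcal D_0$ with center $O$ and radius $R_0$. An evader is detected when it meets the sensor, a closed segment of length $2r$. A *protocol* is a periodic Lipschitz motion $S(t)$, $t\ge0$, of the sensor. Its *velocity* $V$ is the maximal speed of the sensor's center. As in [4], there is no bound on acceleration. The protocol can be run at any other velocity by rescaling time.

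Let $\mathcal D$ be the smallest closed disk centered at $O$ that contains $\mathcal D_0$ and all positions of the sensor, and let $\rho$ be its radius. For the circular sweep, $\rho=R_0+r$. An evader *escapes* when it leaves $\mathcal D$ undetected. It can then stop and remain undetected forever, and we assume that it does.

Let $v_N$ be the infimum of the evader speeds that allow an escape within $N$ periods, and let $v_\infty=\inf_N v_N$. Rescaling time shows that the critical velocity based on $N$ periods, and the true critical velocity, are
$$
V_N=\frac{V\,V_T}{v_N},\qquad V_c=\sup_N V_N=\frac{V\,V_T}{v_\infty}. \tag{1}
$$
The *depth* of the protocol is the least $N$ with $V_N=V_c$. It is infinite if there is no such $N$. In these terms, the analysis of [4] says that the circular sweep has depth $2$.

**Theorem 1.** *Suppose that $0<v_\infty<\infty$, and that there are instants $t'<t''$ in one period with*
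$$
\operatorname{dist}\big(S(t'),S(t'')\big)>v_\infty\,(t''-t'). \tag{2}
$$
*Then $V_N\ge(1-C_SN^{-1/2})V_c$ for all $N$, where $C_S$ depends on the protocol but not on $N$.*

The proof is in Appendix A. Condition (2) says that, at the critical velocity, the sensor outruns the evaders at least once. Thus finitely many traversals suffice for any prescribed accuracy. The rest of the paper concerns the exact value.

## III. Some Preliminary Considerations on Tracks and Passes

From now on we choose units with $r=V_T=1$ and write $R=R_0/r$. We put $P=(0,0)$ and $O=(0,-R)$, so that $P$ is the top of the initial disk.

The *lag* of a point $(x,y)$ at time $t$ is $u=t-y$. A path of speed at most $1$ satisfies $\Delta x^2+(\Delta t-\Delta u)^2\le\Delta t^2$ over every time interval. Hence
$$
0\le\Delta u\le2\Delta t,\qquad \Delta u=0\Rightarrow\Delta x=0,\qquad \Delta u=2\Rightarrow\Delta t\ge1+\tfrac14\Delta x^2. \tag{3}
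$$
When equality holds in the last bound, the straight path has speed exactly $1$.

For an even integer $\ell$, *track* $\ell$ is the rising horizontal line $u=\ell$. An evader stays on a track only by running straight up. Adjacent tracks are one sensor length apart. Dropping from a track to the next takes about one time unit, which is also the duration of a traversal at speed $2\pi R$.

In a *pass* the sensor is vertical and moves between $x=-10$ and $x=10$, in either direction. It reaches abscissa $x$ at time $\tau(x)$, where $\tau$ is strictly monotone and $\frac12$-Lipschitz. At that time it covers the lags $[a(x),a(x)+2]$, where $a$ is continuous. Along a path of speed at most $1$ that keeps $|x|<10$, the function $t-\tau(x(t))$ is strictly increasing. The path therefore has exactly one *crossing* with the pass, at which $t=\tau(x(t))$.

The maps that evaders will compute are described by arcs. An *arc* is a set
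$$
G=\{(p(w),q(w)):w\in I\}.
$$
Here $I$ is a compact interval with rational endpoints, possibly a single point. The function $p$ is a polynomial and $q$ is a Laurent polynomial with no pole in $I$. Both have rational coefficients and are strictly increasing on $I$, and $qp'$ is a polynomial. A rational translate of an arc is an arc.

**Lemma 1.** *For every arc $G$ there are Lipschitz functions $\alpha,\beta:\mathbb R\to\mathbb R$ such that*
$$
(\xi'-\xi)^2+\alpha(\xi)+\beta(\xi')\ge0, \tag{4}
$$
*with equality exactly when $(\xi,\xi')\in G$. The functions $\alpha(p(w))$ and $\beta(q(w))$, for $w\in I$, are Laurent polynomials. Outside $p(I)$ and $q(I)$ respectively, $\alpha$ and $\beta$ are piecewise linear. All coefficients are rational.*

*Proof.* Let $f=q\circ p^{-1}$ on $p(I)$, and extend $f$ continuously to $\mathbb R$ with slope $1$. Let $F$ be the primitive of $f$ that vanishes at the left end of $p(I)$. Define
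$$
\alpha(\xi)=2F(\xi)-\xi^2+\operatorname{dist}(\xi,p(I)),\qquad \beta(f(\eta))=2\eta f(\eta)-2F(\eta)-f(\eta)^2 .
$$
For $\xi'=f(\eta)$, the left side of (4) equals
$$
2\int_\eta^\xi\big(f(z)-f(\eta)\big)\,dz+\operatorname{dist}(\xi,p(I)).
$$
This is nonnegative, and it vanishes exactly when $\xi=\eta\in p(I)$.

The derivatives of $2F(\xi)-\xi^2$ and of $\beta(\xi')$ are $2(f(\xi)-\xi)$ and $2(f^{-1}(\xi')-\xi')$. They are bounded, and they are constant on each half-line outside $p(I)$ and $q(I)$ respectively. Finally, $F(p(w))$ is a primitive of the polynomial $qp'$. ∎

For the identity relation $\xi'=\xi$ we use $\alpha=\beta=0$.

A *system* consists of arcs $G_0,\dots,G_{k-1}$ and an *exit set* $E$, which is a nonempty finite union of compact intervals with rational endpoints. By repeating arcs we assume that $k$ is even and $k\ge20$. A *chain with $L$ steps* is a sequence $0=\xi_0,\xi_1,\dots,\xi_L$ in which every pair $(\xi_{i-1},\xi_i)$ lies on one of the arcs.

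## IV. A Circular Sweep with Detours

Fix a system. Let $K\ge1$ be an integer such that all the functions $\alpha,\beta$ of its arcs are $K$-Lipschitz and at most $K$ in absolute value at $0$, all arcs lie in $[-K,K]^2$, and $E\subset[-K,K]$. Put
$$
m=2k,\qquad \sigma=\kappa/100,\qquad \delta=\sigma/K,
$$
where the rational number $\kappa\le1/(20m)$ is fixed below.

Put $o_\ell=0$ if $4\mid\ell$, and $o_\ell=2\sigma$ otherwise. The *value* of a point on track $\ell$ is
$$
\xi=(x-o_\ell)/\delta .
$$
Values in $[-K,K]$ correspond to $|x|\le3\sigma$.

**Rounds.** Let $t_j=j(1+4\kappa)$ for $0\le j<m$, and $t_{j+m}=t_j+m$. *Round* $j$ is the interval $[t_j,t_{j+1}]$. It lasts $1+4\kappa$, except when $j\equiv m-1\pmod m$, when it lasts $1-4(m-1)\kappa$. Note that $j\le t_j$ and $t_j+6\kappa\le j+\frac14$. The period is $m$, and each round contains one traversal.

The *open tracks* of round $j$ are
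$$
Z_j=\begin{cases}\{-m,\ 0\},& j=0,\\ \{-m,\ -m+2,\ 0\},&1\le j<k,\\ \{2j+2-2m,\ 0\},&k\le j<m,\end{cases} \tag{5}
$$
extended to all integers $j$ by $Z_{j+m}=Z_j+m$. Let $\ell_j=\min Z_j$. All congruences between round numbers are modulo $m$. Inspection of (5) gives
$$
\max Z_j\le j,\quad\text{with equality only if } j\equiv0, \tag{6}
$$
$$
\ell\in Z_j\ \text{ and }\ \ell+2\in Z_{j+1}\iff \ell=\ell_j\ \text{ and }\ j\not\equiv m-1. \tag{7}
$$

Track $0$ leaves $P$ at time $0$ and becomes the top open track of the next period. An evader on the top track must drop once during the first $k$ rounds of a period, and its choice of round selects an arc. It must then drop in every further round but the last. This brings it to the top track of the following period. The motions below enforce these rules.

**The lap.** Starting at time $t_j+6\kappa$, the sensor is radial and its center runs along $\partial\mathcal D_0$ at speed $V$. Its polar angle about $O$, measured from $P$, goes from $1/R$ to $2\pi-1/R$. We require
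$$
V\ge\frac{2\pi R}{1-4(m+1)\kappa}. \tag{8}
$$
The lap then ends before $t_j+1$ and before $t_{j+1}-2\kappa$.

**The clearing passes.** *Window* $j$ is the interval $[t_j+2\kappa,\,t_j+4\kappa]$. In it the sensor makes one pass for each integer $c$ with
$$
\ell_{j-1}\le c\le j+4,\qquad c\notin Z_j .
$$
This pass covers the lags $[c-1,c+1]$. There are at most $2m+4$ such passes. We divide the window into $2(2m+4)$ equal slots and make the passes in alternate slots, at constant horizontal speed.

There is one exception. When $j\equiv k$, the pass with $c=\ell_{j-1}$ is the *exit pass*, and has
$$
a(x)=c-\min\{1,\operatorname{dist}(x,\delta E)\}. \tag{9}
$$
This $c$ is a multiple of $m$, so $o_c=0$.

**The transfer passes.** The *relation of round $j$* is $G_i$ if $j\equiv i$ with $0\le i<k$. It is the identity if $j\equiv i$ with $k\le i\le m-2$. Rounds with $j\equiv m-1$ have no relation and no transfer passes.

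For a round with a relation, take $\alpha,\beta$ from Lemma 1, and put $\ell=\ell_j$ and $s=(o_{\ell+2}-o_\ell)/2=\pm\sigma$. The sensor makes a *departure pass* and an *arrival pass*. Both cover the lags $[\ell,\ell+2]$, and their timings are
$$
\tau_1(x)=t_j+5\kappa+s(x-o_\ell)+\frac{\delta^2}{4}\,\alpha\Big(\frac{x-o_\ell}{\delta}\Big), \tag{10}
$$
$$
\tau_2(x)=t_{j+1}+\kappa+\sigma^2+s(x-o_{\ell+2})-\frac{\delta^2}{4}\,\beta\Big(\frac{x-o_{\ell+2}}{\delta}\Big). \tag{11}
$$
The slopes of $\tau_1,\tau_2$ differ from $s$ by at most $\sigma/4$. So these are passes, and they take place within $15\sigma<\kappa/2$ of the times $t_j+5\kappa$ and $t_{j+1}+\kappa$ respectively.

**Connecting moves.** These avoid the half-strip
$$
\Sigma=\{|x|\le\tfrac12,\ y\ge-\tfrac12\}.
$$
Between passes the sensor stays vertical. It moves along $x=\pm10$, changes sides with its center on $y=-2$, and waits when necessary. At each time $t_j$ its center is at $(-10,-2)$. To leave the circle, it turns about its center through the angle $1/R$ and moves horizontally away from $\Sigma$. It joins the circle in the reverse way. These moves and the lap avoid $\Sigma$, because $(R-1)\sin(1/R)>\frac12$ for $R\ge3$.

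A *detour* is the motion between two consecutive laps. By (5), detours stay in $|x|\le10$, $-5\le y\le m+k+2$. The upper tip reaches height at least $m+k$ in the exit pass. Since $k\ge20$,
$$
R+m+k\le\rho<R+2m. \tag{12}
$$

Each connecting move has length $O(m)$ and has at least $\kappa/(2m+4)$ time available. Thus there is an absolute integer $C_0$ such that every detour has length at most $C_0m^2$ and speed at most $C_0m^2/\kappa$. We take
$$
\kappa=C_0m^2/\lfloor R\rfloor .
$$
The speed on detours is then at most $R$. There is an absolute integer $C_1$ such that $\kappa\le1/(20m)$ and (8) both hold whenever
$$
R\ge C_1k^3,\qquad V\ge2\pi R+C_1k^3. \tag{13}
$$

**Theorem 2.** *Under (13), this protocol has velocity $V$ and the following properties.*

1. *For every $N$ we have $v_N\ge1$. Equality holds if and only if some chain with at most $N-2$ steps ends in $E$.*
2. *If some chain ends at distance $d$ from $E$, then $v_\infty\le1+d$.*
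3. *If the chains have bounded length and none ends in $E$, then $v_\infty>1$.*

## V. Analysis of the Sweep Process

We first analyze evaders that may touch the tips of the sensor. A *grazing evader* is a path on $[0,\infty)$, of speed at most $1$, that starts in $\mathcal D_0$ and never meets an interior point of the sensor at an interior moment of a pass or a lap.

**Lemma 2.** *Every sequence of evaders that are never detected, and whose speed bounds tend to $1$, has a subsequence that converges locally uniformly to a grazing evader.*

*Proof.* The Arzelà–Ascoli theorem gives a limit of speed at most $1$. Suppose that it meets an interior point of the sensor at an interior moment $t^*$ of a pass. Along the limit, $t-\tau(x(t))$ increases strictly through zero at $t^*$. The approximating evaders therefore have crossings at times tending to $t^*$. Eventually these crossings lie on the sensor, which is a contradiction.

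For a lap, apply the same argument to the sensor's polar angle minus the evader's. This difference increases strictly near $t^*$, since $V/R>1/(R-1)$. ∎

**Lemma 3.** *Let $|\xi|\le K$. A path of speed at most $1$ can cross the departure pass of round $j$ on track $\ell_j$ with value $\xi$, and the arrival pass on track $\ell_j+2$ with value $\xi'$, if and only if $(\xi,\xi')$ belongs to the relation of round $j$.*

*Proof.* Between these two crossings, $\Delta x=2s+\delta(\xi'-\xi)$. Since $t_{j+1}+\kappa=t_j+5\kappa+1$, equations (10) and (11) give
$$
\Delta t=1+\sigma^2+s\delta(\xi'-\xi)-\frac{\delta^2}4\big(\alpha(\xi)+\beta(\xi')\big).
$$
Consequently
$$
1+\tfrac14\Delta x^2-\Delta t=\frac{\delta^2}{4}\Big((\xi'-\xi)^2+\alpha(\xi)+\beta(\xi')\Big).
$$
By (3), the move is possible only if this quantity is at most $0$, and it is possible when the quantity equals $0$. Lemma 1 completes the proof. ∎

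**Lemma 4.** *Suppose that a grazing evader satisfies $|x|<10$ and $\ell_{j-1}\le u\le j+4$ throughout window $j$. Then either it is on a track of $Z_j$ at some moment of the window, or $j\equiv k$ and it crosses the exit pass on track $\ell_{j-1}$ with a value in $E$.*

*Proof.* Its lags during the window form an interval $U$ of length at most $4\kappa<1$. Suppose that $U\cap Z_j=\emptyset$. If $U$ contains an integer, call it $c$. Otherwise let $c$ be the odd one of the two integers adjacent to $U$. In both cases $c\notin Z_j$, $\ell_{j-1}\le c\le j+4$, and $U\subset(c-1,c+1)$.

An ordinary clearing pass for $c$ would meet the evader at an interior point. So the pass for $c$ is the exit pass. Then $c=\ell_{j-1}$ and $U\subset[c,c+1)$. By (9), the evader avoids the interior of the sensor only if $u=a(x)=c$ at the crossing. This means that $x\in\delta E$. ∎

The next lemma shows that $P$ is the only dangerous starting point.

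**Lemma 5.** *A grazing evader either lies in the interior of $\mathcal D_0$ at all times $t_j$ with $j\ge1$, or starts at $P$ and is on track $0$ with value $0$ at some moment of window $0$.*

*Proof.* Suppose that the evader is in $\mathcal D_0$ at time $t_j$. Its distance from $O$ is less than $R+1$ throughout the lap of round $j$, because the lap ends before $t_j+1$. If this distance is at most $R-1$ at some moment of the lap, then at time $t_{j+1}$ it is at most
$$
R-1+(1+4\kappa)-6\kappa<R .
$$

Otherwise the distance stays in $(R-1,R+1)$ during the lap. The evader then cannot have the sensor's polar angle at an interior moment of the lap. By continuity, at some moment of the lap its polar angle is within $1/R$ of that of $P$, modulo $2\pi$. At that moment it is within distance $2$ of $P$. Hence it is within distance $3$ of $P$ throughout window $j$, so there $|x|\le3$ and $u\le j+4$. Since $y(t_j)\le0$, its lag in the window also satisfies
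$$
u\ge u(t_j)\ge t_j\ge j>\ell_{j-1}.
$$
By Lemma 4 it is on a track of $Z_j$ at some moment of the window. By (6), this forces $j\equiv0$ and $u=u(t_j)=t_j=j$ at that moment. So the evader was at $P$ at time $t_j$, and by (3) its abscissa is still $0$.

Apply this argument first with $j=0$ and then inductively. The second case cannot occur for an evader that is in the interior of $\mathcal D_0$ at time $t_j$. ∎

**Lemma 6.** *Suppose that at some moment of window $j$ a grazing evader is on a track $\ell\in Z_j$ with value $\xi\in[-K,K]$. Then one of the following holds.*

- *(a) $\ell\in Z_{j+1}$, and at some moment of window $j+1$ the evader is on track $\ell$ with value $\xi$.*
- *(b) $\ell=\ell_j$ and $j\not\equiv m-1$. At some moment of window $j+1$ the evader is on track $\ell+2$ with a value $\xi'$ such that $(\xi,\xi')$ belongs to the relation of round $j$.*
- *(c) $\ell=\ell_j$, $j+1\equiv k$, and $\xi\in E$.*

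*Proof.* Less than $\frac32$ time units remain until the end of window $j+1$. During this time $|x|<2$ and $\ell\le u<\ell+3\le j+3$. Apply Lemma 4 to window $j+1$. Its exit alternative gives (c), by (3).

Otherwise, at some moment of window $j+1$ the evader is on a track of $Z_{j+1}$, which must be $\ell$ or $\ell+2$. If it is $\ell$, then (3) gives (a).

If it is $\ell+2$, then (7) gives $\ell=\ell_j$ and $j\not\equiv m-1$. The departure crossing comes at most $4\kappa$ after the given moment of window $j$. The lag there lies in $[\ell,\ell+1)$, so it equals $\ell$ because the evader is grazing. Likewise, the lag at the arrival crossing lies in $(\ell+1,\ell+2]$, so it equals $\ell+2$. By (3), the abscissa does not change between the first moment and the departure crossing, or between the arrival crossing and the second moment. Lemma 3 now gives (b). ∎

*Proof of Theorem 2.* The velocity is $V$ because the detours are slower than the laps.

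**Evaders follow chains.** Consider a grazing evader of the second kind in Lemma 5. By Lemma 6 and (5), it remains on track $0$ with value $0$ up to window $m$.

Suppose that in window $im$, with $i\ge1$, it is on track $(i-1)m$ with value $\xi_{i-1}$. This track is not open in window $im+k$. So either case (c) occurs and $\xi_{i-1}\in E$, or the evader drops exactly once in rounds $im,\dots,im+k-1$. In the latter case it acquires a value $\xi_i$ with $(\xi_{i-1},\xi_i)$ on one of the arcs. By (5), it must then drop in each of rounds $im+k,\dots,im+m-2$, keeping its value. It reaches track $im$ and is still there in window $(i+1)m$.

Thus, until case (c) occurs, its values in windows $m,2m,\dots$ form a chain.

**Lower bounds.** An undetected evader of speed less than $1$ has positive lag throughout window $0$. By Lemma 5 it is in $\mathcal D_0$ at the end of every period, so it does not escape. Hence $v_N\ge1$.

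Suppose that no chain with at most $N-2$ steps ends in $E$. Every grazing evader is then either in $\mathcal D_0$ at time $Nm$, or on track $(N-1)m$ with $|x|\le3\sigma$ at some moment of window $Nm$. In both cases its distance from $O$ at time $Nm$ is at most $R+m+1$, which is less than $\rho$ by (12). If $v_N$ were $1$, Lemma 2 would give a grazing evader at distance at least $\rho$ at that time. Hence $v_N>1$.

Under the hypotheses of part 3 there is no grazing evader of the second kind, since it would produce arbitrarily long chains. So all grazing evaders are in the interior of $\mathcal D_0$ at time $m$. Suppose that $v_\infty=1$, and take escaping evaders whose speed bounds tend to $1$. For each of them, move the origin of time to the last multiple of $m$ at which it is in $\mathcal D_0$. By periodicity these are again undetected evaders, and they are outside $\mathcal D_0$ at time $m$. Lemma 2 gives a contradiction. This proves part 3.

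**Upper bounds.** Let $\xi_0,\dots,\xi_{i-1}$ be a chain that ends in $E$. Start at $P$ and follow the tracks as described above, making each drop along the straight path of Lemma 3. From time $im$ onward, stay on track $(i-1)m$. At time $(i+1)m$ this path has height $2m$, so it is outside $\mathcal D$ by (12).

The path has speed $1$ and lies in $\{|x|\le3\sigma,\ y\ge0\}$, so only passes can meet it. It is on a track at each of its crossings, and it meets the sensor only at tips, for the following reasons.

- The interior of a transfer pass contains no even lag.
- The interior of a clearing pass, including the exit pass, contains no open track. The path is on an open track in every window before window $im+k$.
- In window $im+k$, the exit pass has $a(x)=(i-1)m$ at the crossing, because $\xi_{i-1}\in E$. Every other pass from this window onward has $a\ge(i-1)m$.

There are finitely many crossings up to time $(i+1)m$. Choose a piecewise linear function $\psi$ with $|\psi|\le1$ and $\psi(0)=0$. Let it equal $1$ at contacts with the upper tip, $-1$ at contacts with the lower tip, and $0$ at all other crossings. Replace $y(t)$ by $y(t)+\varepsilon\psi(t)$. The crossing times do not change, and for small $\varepsilon>0$ the path stays in $\Sigma$ and ends outside $\mathcal D$. It is now undetected, and its speed is $1+O(\varepsilon)$. Hence $v_{i+1}\le1$, which completes part 1.

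For part 2, let the chain end at distance $d$ from $E$. The interval $[t_{im-1}+6\kappa,\,t_{im}]$ has length at least $\frac12$ and contains no pass. During it, let the path also move horizontally by $\delta d$, staying on its track, so that its value enters $E$. Its speed is at most $1+2\delta d\le1+d$. The same perturbation gives $v_\infty\le1+d$. ∎

## VI. The Critical Velocity Is Undecidable

A FRACTRAN program is a finite list of positive fractions. A step multiplies the current positive integer by the first fraction that gives an integer, and the program halts if there is none. Conway [14] showed that there is a fixed program whose set $H$ of halting inputs is undecidable. Fix such a program, and let $h(n)$ be its number of steps on input $n\in H$. No computable function bounds $h$ on $H$, since such a bound would decide $H$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $R_0\ge Cr$ and*
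$$
V=\frac{2\pi R_0V_T}{r}+CV_T .
$$
*There are periodic protocols $S_n$ and $S'_n$, $n\ge1$, of velocity $V$, such that:*

1. *$V_c(S_n)=V$ for every $n$. The depth of $S_n$ is infinite if $n\notin H$. It is finite and greater than $h(n)$ if $n\in H$.*
2. *$V_c(S'_n)=V$ if $n\notin H$, whereas $(1-2^{-h(n)})V\le V_c(S'_n)<V$ if $n\in H$.*

*A period of each protocol consists of at most $C$ traversals. Each traversal follows the circular sweep, except that an arc of length $2r$ about $P$ is replaced by a detour of length at most $Cr$. A detour has at most $C$ pieces. Each piece is a rest, a rotation, or a translation along which time and position are linear combinations of $w^{-2},\dots,w^4$ for a parameter $w$. The index $n$ enters only through coefficients that are polynomials in $1/n$.*

In particular, no algorithm decides whether $V_c(S'_n)=V$, or whether $S_n$ has finite depth. Neither the finite depths nor the reciprocals of the positive margins $1-V_c/V$ have a computable upper bound in $n$.

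*Proof.* We express Conway's program as a system and apply Theorem 2.

**Step 1: a growing integer.** Let $M\ge2$ be a common multiple of the denominators of the fractions. Choose a prime $\nu\ge3M$ so large that $\nu$ times each fraction is at least $2$. Multiply every fraction, and the input, by $\nu$. Since $\nu$ divides no denominator, the same fractions are selected in the same order as before. The computation becomes
$$
n_0=\nu n,\qquad n_{i+1}=\mu_jn_i,\quad\text{where } n_i\equiv j\pmod M,\quad M<j\le2M .
$$
Here $\mu_j\ge2$ is rational, unless $j$ is a *halting residue*, in which case the computation stops. We have $n_i\ge3M\cdot2^i$.

**Step 2: increasing maps of a real variable.** Use two modes, $\mathsf A$ and $\mathsf B$, and the following instructions. There is one instruction (16) for each residue $j$ that is not halting.
$$
\mathsf A\to\mathsf B:\qquad \xi\mapsto\frac{\xi}{1-\xi^2},\qquad 0\le\xi\le\frac1{3M}, \tag{14}
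$$
$$
\mathsf B\to\mathsf B:\qquad \xi\mapsto\frac{\xi}{1-M\xi},\qquad 0\le\xi\le\frac2{4M+1}, \tag{15}
$$
$$
\mathsf B\to\mathsf A:\qquad \xi\mapsto\frac{j-1/\xi}{\mu_j},\qquad \xi\in J_j=\Big[\frac1j,\frac2{2j-1}\Big]. \tag{16}
$$

Start in mode $\mathsf A$ with value $1/n_i$. Instruction (14) gives $1/z$ with $z=n_i-1/n_i$. Instruction (15) replaces $z$ by $z-M$, and applies exactly when $z\ge2M+\frac12$. The domain $J_j$ corresponds to $j-\frac12\le z\le j$. So (15) is the only applicable instruction until $z=j-1/n_i$, where $j$ is the residue of $n_i$.

If $j$ is a halting residue, then no instruction applies, and the value lies in $J_j$. Otherwise only (16) applies, and it returns to mode $\mathsf A$ with value $1/(\mu_jn_i)=1/n_{i+1}$.

**Step 3: decomposition into arcs.** Call a map *basic* if it has the form
$$
\xi\mapsto b_0+b_1(\xi-b_3)-\frac{b_2}{\xi-b_3}
$$
on a compact interval that avoids $b_3$. Here all data are rational, and $b_1,b_2\ge0$ are not both zero. Put $w=\xi-b_3$, which has constant sign on the interval. A basic map is the composition of the two relations
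$$
\big(b_3+w,\ w|w|\big)\qquad\text{and}\qquad\big(w|w|,\ b_0+b_1w-b_2/w\big).
$$
Both are arcs: their coordinates increase strictly, $w|w|=\pm w^2$, and in each case $qp'$ is a polynomial.

The map (16) is basic with $b_3=0$. The map (15) is basic because
$$
\frac{\xi}{1-M\xi}=-\frac1M-\frac{M^{-2}}{\xi-1/M}.
$$
The map (14) is the composition of the basic maps
$$
\xi\mapsto\omega=-1-\frac2{\xi-1}=\frac{1+\xi}{1-\xi}\qquad\text{and}\qquad\omega\mapsto\frac\omega4-\frac1{4\omega}.
$$

Give each intermediate result its own mode, and number all modes $1,2,\dots$. Let the integer $\Lambda\ge1$ bound the absolute values of all coordinates of these arcs. Encode the value $\xi$ in mode $\iota$ by $3\Lambda\iota+\xi$, and translate the arcs accordingly. Different modes have disjoint sets of codes, and $0$ is not a code.

Finally, add the one-point arc $\{(0,\gamma)\}$, where $\gamma$ is the code of $1/(\nu n)$ in mode $\mathsf A$. The chains of the resulting system are exactly the initial segments of one sequence, which is the encoded computation on input $n$.

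**Step 4: the protocols.** Let $E'$ consist of the code of $0$ in mode $\mathsf A$. Let $E$ consist of $E'$ and the codes, in mode $\mathsf B$, of the intervals $J_j$ with $j$ halting. Let $S_n$ and $S'_n$ be the protocols of Section IV with exit sets $E$ and $E'$ respectively.

The number $k$ does not depend on $n$. For the one-point arc, Lemma 1 gives $\alpha(\xi)=2\gamma\xi+|\xi|$ and $\beta(\xi')=\gamma^2-2\gamma\xi'$. So $K$ can also be chosen independently of $n$. For the other arcs, the formulas of Lemma 1 involve only the powers $w^{-2},\dots,w^4$. A sufficiently large $C$ therefore satisfies (13) and all the stated bounds on the protocols.

If $n\notin H$, the sequence never meets $E$, but it comes arbitrarily close to $E'$ because $1/n_i\to0$. Parts 1 and 2 of Theorem 2 give $v_N>1$ for all $N$, and $v_\infty=1$, for both protocols. By (1), both have critical velocity $V$ and infinite depth.

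If $n\in H$, the sequence is finite. It first meets $E$ at its last term, after some number $L>h(n)$ of steps. By part 1, $S_n$ has critical velocity $V$ and depth $L+2$. The sequence never meets $E'$, but it comes within $2^{-h(n)}$ of it. Parts 2 and 3 give $1<v_\infty\le1+2^{-h(n)}$ for $S'_n$, and (1) completes the proof. ∎

**Remark 1.** Suppose instead that the two tips of the sensor do not detect. Undetected evaders of speed at most $1$ are then grazing evaders, and the unperturbed path in the proof of Theorem 2 is undetected. So $S_n$, run at velocity exactly $V$, allows an escape if and only if $n\in H$, and the first escape takes more than $h(n)$ periods. Under this convention, confinement at a given velocity is itself undecidable.

The curved pieces in Theorem 3 serve to compute nonlinear maps. The problem remains hard without them if the detours may grow with the input. Call the detours *polygonal* if every pass is piecewise linear in time.

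**Theorem 4.** *Consider the protocols of Section IV with polygonal detours. The input consists of $R$, $V$, the rational data of the passes, and an integer $N$, all written in binary. It is PSPACE-hard to decide whether $V_N=V$.*

The proof is in Appendix B.

## VII. Conclusions

The circular sweep can be analyzed by following the evaders from one point for a little more than one traversal. After a bounded detour is added to each traversal, the dangerous evaders still start from one point, and the velocity changes by only $O(V_T)$. Yet on sufficiently large disks there is no computable bound on how long these evaders must be followed, and no algorithm decides whether the critical velocity equals a given value. Approximation to a prescribed accuracy remains possible from finitely many periods under condition (2).

Our protocols use exact timing, and are designed to be hard to analyze rather than efficient. We have not tried to make $C$ small. Two questions remain open. With detecting tips, we have shown that the strict inequality $V_c<V$ is undecidable, but we do not know whether $V_c\le V$ is decidable for general protocols of this kind. We also do not know the best exponent in Theorem 1.

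## Appendix A

*Proof of Theorem 1.* We erase near-repetitions from an escape path. A related finite-net argument, applied to the searcher, appears in [8].

Let $\Theta$ be the period, and let $W$ bound the speeds of all points of the sensor. By (2), there are $d>0$ and $\varepsilon_0\in(0,1]$ with
$$
\operatorname{dist}\big(S(t'),S(t'')\big)\ge(v_\infty+\varepsilon_0)(t''-t')+4d .
$$
Let $0<\varepsilon\le\varepsilon_0$, and take an escaping evader $e$ of speed at most $v_\infty+\varepsilon$. In every period, $e$ is at distance at least $2d$ from the sensor at one of the two instants corresponding to $t'$ and $t''$. Mark one such instant in the first period and in every second period after it. Consecutive marks are between $\Theta$ and $3\Theta$ apart.

Put $T=\min\{\Theta,\ d/(W+v_\infty+2)\}$. Partition $\mathcal D$ into $O(\varepsilon^{-2})$ cells of diameter at most $\varepsilon T$. Only finitely many marks find $e$ in $\mathcal D$. The *type* of such a mark consists of its phase, $t'$ or $t''$, and the cell that contains $e$.

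Construct a new evader that follows $e$ to the first mark. Whenever it reaches a mark with $e$ in $\mathcal D$, take the last mark $t^*$ of the same type. The new evader differs from $e(t^*)$ by a vector $z$ with $|z|\le\varepsilon T$. Let it continue along
$$
e(t^*+t)+\max\{0,\,1-t/T\}\,z,\qquad t\ge0,
$$
until the next mark after $t^*$. The sensor has the same phase as at time $t^*+t$. For $t\le T$, the new evader's distance from the sensor is at least
$$
2d-(W+v_\infty+2\varepsilon)T\ge d .
$$
For $t\ge T$ it coincides with a shift of $e$ by a whole number of periods. So it is undetected, and its speed is at most $v_\infty+2\varepsilon$.

Each type is used at most once, and each use takes at most three periods. The new evader therefore escapes within $O(\varepsilon^{-2})$ periods. Thus $v_N\le v_\infty+O(N^{-1/2})$ for all large $N$. Equation (1) gives the claim, after enlarging $C_S$ to cover small $N$. ∎

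## Appendix B

*Proof of Theorem 4.* A bounded one-counter automaton has locations $1,\dots,Q$, a counter with values in $\{0,\dots,b\}$, and transitions $(l,a,g_1,g_2,l')$. Such a transition leads from $(l,c)$ to $(l',c+a)$, provided that $g_1\le c\le g_2$ and $0\le c+a\le b$. All numbers are integers written in binary. Fearnley and Jurdziński [17, Corollary 10] proved that deciding whether a given state is reachable from an initial state $(l_0,0)$ is PSPACE-complete.

Encode $(l,c)$ by $(b+1)l+c$. For each transition take the arc
$$
\big((b+1)l+w,\ (b+1)l'+w+a\big),\qquad \max\{0,g_1,-a\}\le w\le\min\{b,g_2,b-a\},
$$
omitting it if the interval is empty. Add a one-point arc from $0$ to the code of the initial state, and let $E$ consist of the code of the target state. Chains consist of integers, so after their first step they are exactly the runs of the automaton. The target is reachable if and only if some chain with at most $Q(b+1)$ steps ends in $E$.

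For these arcs, the function $f$ in Lemma 1 is a translation. Hence $\alpha$ and $\beta$ are piecewise linear, and the detours are polygonal. Take
$$
R=C_1k^3,\qquad V=8R,\qquad N=Q(b+1)+2 .
$$
Then (13) holds, and all the data can be computed in polynomial time. By (1) and part 1 of Theorem 2, $V_N=V$ exactly when the target is reachable. ∎
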